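# Compressed Deep Linear Networks with Fast Orthonormal Outer Factors: Exact Learning Curves for Gaussian Matrix Sensing below the Nuclear Norm Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Zhang, Song, Balzano and Qu compress a deep linear network into two spectrally initialized outer factors and a small deep core, and they train the outer factors at a higher rate. We analyze a variant of depth at least four in which the outer factors are kept orthonormal and are trained to approximate second-order stationarity between core steps. The task is to recover a $d\times d$ matrix of rank $r$ from $m$ Gaussian measurements. The rank, the singular values and the possibly overspecified width stay fixed as $d\to\infty$, and the initialization scale and step size are small.

For every spectrum, the network recovers the matrix to any prescribed accuracy from noiseless data once $\lim m/d>3.6r$, whereas nuclear norm minimization needs $6r$. Along the way, its training loss and recovery error are explicit rational functions of its singular values. Suppose next that the nonzero singular values of the target are equal, as they are in rank one. Then the noiseless threshold is the degrees-of-freedom limit $2r$. Moreover, at every sampling ratio and every positive Gaussian noise level, the early-stopped network attains the exact asymptotic minimax risk over all estimators.

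## 1 Introduction

A main reason to train deep matrix factorizations is that they appear to need fewer measurements than convex methods. Arora et al. [2] observed this experimentally. Kwon et al. [1] found that the benefit survives compression: a narrow deep linear network (DLN) with spectrally initialized outer factors recovers low-rank matrices even when its width overestimates the rank. Their theory treats a fully observed matrix, assumes incremental learning, and leaves matrix sensing open.

An analysis under the restricted isometry property would not explain the benefit. Nuclear norm minimization already succeeds with $(6+o(1))rd$ Gaussian measurements, and fails with fewer [3, 4], while the matrix has about $2rd$ degrees of freedom. The question is what training does between these two numbers, where restricted isometry arguments give no information.

We answer this question for a variant of the compressed DLN in which the outer factors are orthonormal and much faster than the core. Throughout, the measurements are Gaussian, the depth is at least four, and the rank and width are fixed as $d\to\infty$.

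> *Well below the convex threshold, fast outer factors follow the global minimum of a nonconvex problem, and training reduces to an explicit recursion for the singular values.*

Our contributions are as follows.

- **Exact Learning Curves.** In the regimes below, the loss, the recovery error and the motion of the singular values have closed forms. Incremental learning is a conclusion of the analysis.
- **Fewer Measurements for Every Spectrum.** Without noise, $\lim m/d>3.6r$ suffices, with no condition on the condition number, gaps or decay of the spectrum. For distinct singular values, $\lim m/d>3.1(r+1)$ also suffices. The loss has no penalty and the rank need not be known.
- **Statistical Optimality for Equal Singular Values.** For such targets, noiseless recovery holds down to the limit $2r$. With Gaussian noise, no estimator has smaller asymptotic worst-case risk than the early-stopped network.

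**Notation and Organization.** We write $\mathrm{sv}_i(X)$ for the $i$-th largest singular value, $\|X\|$ for the operator norm, and $\mathrm{St}(d,k)$ for the $d\times k$ matrices with orthonormal columns. We put $P_U^\perp=I-UU^\top$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Section 2 describes the method, Section 3 states the results, and Section 4 discusses earlier work. All proofs are in the appendices.

## 2 Compressed Networks with Fast Outer Factors

### 2.1 Problem Setup

Let $M\in\mathbb R^{d\times d}$ have rank $r$, arbitrary singular vectors, and singular values $\sigma_1\ge\dots\ge\sigma_r>0$ that do not depend on $d$. Put $\sigma_i=0$ for $i>r$. We observe
$$y=\mathcal A(M)+\nu w,\qquad \mathcal A(X)=(\langle A_l,X\rangle)_{l\le m},\qquad m/d\to\kappa\in(0,\infty).$$
Here $\nu\ge0$, and all entries of the $A_l$ and of $w$ are independent $\mathcal N(0,1/m)$. The training loss is $\ell(W)=\frac12\|\mathcal A(W)-y\|^2$.

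### 2.2 The Training Method

Fix a width $\hat r\ge r$ and a depth $L=K+2\ge4$. The network is
$$W=U\,C_K\cdots C_1V^\top,\qquad U,V\in\mathrm{St}(d,\hat r),\quad C_l\in\mathbb R^{\hat r\times\hat r}.$$
Fix any tolerances $\delta_d\to0$.

**Algorithm 1.** Set $C_l=\epsilon I$, and let $U,V$ hold the top $\hat r$ singular vectors of $\mathcal A^*y$. In round $n=0,1,\dots$:

1. With the core frozen, move $(U,V)$ to a point where the Riemannian gradient has norm at most $\delta_d$, the Riemannian Hessian is at least $-\delta_d I$, and the loss has increased by at most $\delta_d$. Call the resulting matrix $W_n$ and its singular values $s(n)\in\mathbb R^{\hat r}$.
2. Update all core layers by $C_l\leftarrow C_l-\eta\nabla_{C_l}\ell$.

This differs from the algorithm of [1] in two ways. The outer factors stay orthonormal, and their larger learning rate is replaced by an inner loop. Our results hold for every implementation of step 1. With $\delta_d=1/\log d$, perturbed Riemannian gradient descent [5] implements it with $\mathrm{polylog}(d)$ gradient evaluations.

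## 3 Theoretical Results

For $s\in\mathbb R^{\hat r}$ define
$$g(s)=1-\frac2\kappa\sum_{i\le r}\frac{s_i}{\sigma_i},\qquad \Delta(s)^2=\nu^2+\sum_{i\le r}(s_i-\sigma_i)^2 .$$
Where $g>0$, the predicted loss, recovery error and effective noise level are
$$\ell^*(s)=\tfrac12\,g\,\Delta^2,\qquad \mathcal E(s)=\frac{\Delta^2}{g}-\nu^2,\qquad \tau(s)^2=\frac{\Delta^2}{\kappa g}.\tag{1}$$
Let $\lambda_i(\tau)=\sigma_i+\tau^2/\sigma_i$ if $\sigma_i>\tau$, and $\lambda_i(\tau)=2\tau$ otherwise. Put
$$f_i(s)=g(s)\big(\lambda_i(\tau(s))-s_i\big).$$
When $\sigma_i>\tau$, we have $f_i=-\partial_i\ell^*$.

We call round $n$ **$\gamma$-accurate** if, with $s=s(n)$, the following hold:

- $|\ell(W_n)-\ell^*(s)|\le\gamma$ and $\big|\|W_n-M\|_F^2-\mathcal E(s)\big|\le\gamma$;
- $s_i\le\gamma$ for $i>r$;
- $s(n+1)$ is the decreasing rearrangement of $s_i+\eta Ks_i^{2-2/K}(f_i(s)+\gamma_i)$, for some $|\gamma_i|\le\gamma$.

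The phrase **for small $\epsilon$ and $\eta$** has the following meaning. Given $\gamma>0$, take any sufficiently small $\epsilon$ and then any sufficiently small $\eta$. Then there is $n_{\max}$ such that the claim holds w.h.p. within $n_{\max}$ rounds. These choices depend on $\gamma,\sigma,\nu,\kappa,\hat r,L$, but not on $d$.

### 3.1 The Benefits for Arbitrary Spectra

Put $r_\nu=r+\nu^2/\sigma_r^2$. For $k\le r$, let $t_k$ be the smallest nonnegative root of
$$\kappa t=\nu^2+\sum_{i\le k}\Big(2t+\frac{3t^2}{\sigma_i^2}\Big)+\sum_{i>k}\sigma_i^2 .\tag{2}$$
The proof shows that this root exists whenever it is used.

**Theorem 1.** *Suppose that $\kappa>3.6\,r_\nu$, or that $\sigma_1,\dots,\sigma_r$ are distinct and $\kappa>3.1\,(r_\nu+1)$. For small $\epsilon$ and $\eta$, there are successive rounds $n_k$, one for each $k\le r$ with $\sigma_k>\sigma_{k+1}$, such that:*

1. *Every round up to $n_r$ is $\gamma$-accurate.*
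2. *At round $n_k$, we have $|s_i-\sigma_i-t_k/\sigma_i|\le\gamma$ for $i\le k$, and $s_i\le\gamma$ for $i>k$. The squared error $\|W_{n_k}-M\|_F^2$ is within $\gamma$ of $\kappa t_k-\nu^2$.*

*In particular, if $\nu=0$, then $\|W_{n_r}-M\|_F^2\le\gamma$.*

**Remarks.** The thresholds do not involve $\hat r$, so the network may have many times more parameters than measurements. As $\nu\to0$, the final squared error is asymptotic to $2r\nu^2/(\kappa-2r)$. This is the error of least squares when the tangent space at $M$ is known in advance. We do not claim that the constants $3.6$ and $3.1$ are sharp.

### 3.2 Optimality for Equal Singular Values

Now let $\sigma_1=\dots=\sigma_r=\sigma$. Let $t_*$ be the minimum of $\sigma^2$ and the largest root of $\kappa t=\nu^2+r(2t-t^2/\sigma^2)$. Put
$$E_*=r\,(2t_*-t_*^2/\sigma^2).$$

**Theorem 2.** *Let the nonzero singular values of $M$ be equal, and let $\kappa>0$ and $\nu\ge0$. For small $\epsilon$ and $\eta$, some round $n_*$ satisfies $\|W_{n_*}-M\|_F^2\le E_*+\gamma$ and $\mathrm{sv}_{r+1}(W_{n_*})\le\gamma$. If $\kappa>r_\nu$, every round up to $n_*$ is $\gamma$-accurate.*

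**Theorem 3.** *Let $\nu>0$ and $\kappa>0$. Let $M=\sigma U_*V_*^\top$, with $U_*,V_*$ independent and uniform on $\mathrm{St}(d,r)$. Every estimator $\widehat M$, even one that knows $r,\sigma,\nu$, satisfies*
$$\liminf_{d\to\infty}\mathbb E\|\widehat M-M\|_F^2\ge E_* .$$

**Remarks.** The stopping round can be chosen from data. Since $n_{\max}$ does not depend on $d$, a held-out set of $\lfloor\sqrt d\rfloor$ measurements estimates every $\|W_n-M\|_F^2+\nu^2$ within a factor $1+o(1)$, and it does not change $\kappa$. Projecting onto the Frobenius ball of radius $\sqrt r\,\sigma$ turns Theorem 2 into a bound in expectation. So for $\nu>0$, $E_*$ is the asymptotic minimax risk over matrices with these singular values, and the network attains it to any accuracy.

For $\nu=0$, we have $E_*=0$ exactly when $\kappa\ge2r$. This matches the dimension $r(2d-r)$ of the rank-$r$ matrices. Approximate recovery can then be made exact.

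**Corollary 1.** *Let $\nu=0$. Assume the hypothesis of Theorem 1, or equal singular values and $\kappa>2r$. Let $\mathcal P_r$ be rank-$r$ truncation, and let $\gamma$ be small. W.h.p., the iteration $W\leftarrow\mathcal P_r(W-\frac14\nabla\ell(W))$, started from $\mathcal P_r(W_{n_r})$ or $\mathcal P_r(W_{n_*})$ respectively, converges linearly to $M$.*

## 4 Conclusion

With fast orthonormal outer factors, a compressed DLN has explicit low-dimensional dynamics at sample sizes where the convex method fails. The deep core keeps the surplus directions small, and the fast outer factors prevent the network from being trapped. It remains open whether the same holds for simultaneous, unconstrained gradient descent as in [1], for growing rank, or for matrix completion. We close with the nearest earlier work.

**Deep Linear Networks.** The singular value dynamics of balanced networks are due to [2], and Li et al. [6] relate small initialization to greedy rank growth. The compressed architecture and its unequal learning rates come from [1] and the related work of Yaras et al. [7]. The survey [8] lists sensing guarantees at depth three or more as open. Wei et al. [9] also separate orthonormal directions from magnitudes, with theory for fully observed matrices.

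**Sample Complexity.** Recent guarantees for nonconvex methods need $O(rd)$ measurements, with unspecified constants that depend on the condition number [10, 11]. Approximate message passing (AMP) approaches the degrees-of-freedom limit in the analysis of Schülke et al. [12] and the experiments of Romanov and Gavish [13]. A rigorous state evolution for Lipschitz matrix denoisers is in [14]. The equation for $t_*$ is the state evolution fixed point for the optimal shrinker of [15], so the value $E_*$ is the expected one. What is new, to our knowledge, is that descent on the unpenalized loss attains it, with no designed shrinker or Onsager correction.

**Techniques.** Our first-moment argument is in the spirit of topological trivialization [16], which Huang and Sellke [17] extended to approximate critical points of spin glasses. We avoid computing a complexity function by comparing the sensing landscape with a denoising problem. The proof of Theorem 3 is an area argument of the kind used in [18, 19].

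---

# Appendices

## A Deferred Proofs for the Outer Factors

**Roadmap of Proof.** Lemma 1 shows that no matrix with singular values $s$ has loss appreciably below $\ell^*(s)$. Lemma 2 shows that a stationary point whose statistics are near the predicted ones has exactly the predicted ones in the limit. Together they give a gap in the stationary values above $\ell^*(s)$ (Proposition 1). A small core step cannot cross this gap. Appendix B then studies the resulting finite-dimensional recursion.

### A.1 Notation and Standard Facts

We treat the noise as one more coordinate. In the Euclidean space $\mathbb R^{d\times d}\oplus\mathbb R$, put $\bar M=(M,\nu)$ and $\bar{\mathcal A}(X,x)=\mathcal AX+xw$, and identify $W$ with $(W,0)$. For a matrix $W$, let
$$R=\bar M-W,\quad \rho=\|R\|_F,\quad e=\bar{\mathcal A}R,\quad q=\|e\|/\rho,\quad G=\mathcal A^*e=-\nabla\ell(W).$$
Let $\mathrm{sc}_\tau$ be the semicircle law on $[-2\tau,2\tau]$. The *symmetrized spectrum* of a matrix is the empirical law of its singular values taken with both signs. The letter $Z$ denotes a standard Gaussian array. We use four facts.

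**(F1)** W.h.p., $\|y\|=\|\bar M\|_F+o(1)$, and $\|\mathcal A(uv^\top)\|\le C_0$ for all unit vectors $u,v$, by a net argument. Hence $\|\mathcal AX\|\le C_0\|X\|_*$ and $\|\mathcal A^*x\|\le C_0\|x\|$. The derivatives taken below involve only matrices of bounded rank, so their bounds do not depend on $d$.

**(F2)** W.h.p., the symmetrized spectrum of $\mathcal A^*x$ is within $o(1)$ of $\mathrm{sc}_{1/\sqrt\kappa}$ in bounded-Lipschitz distance, uniformly over unit $x$. Indeed, for one $x$, a fixed deviation has probability $e^{-cd^2}$ by Gaussian concentration. A net has size $e^{O(d)}$, and (F1) extends the bound from the net.

**(F3)** For fixed $i$, $\mathrm{sv}_i(M+\tau Z/\sqrt d)\to\lambda_i(\tau)$ [20]. By Gaussian concentration, a fixed deviation has probability at most $e^{-cd}$, uniformly for $\tau$ in compact subsets of $(0,\infty)$.

**(F4)** Gordon's inequality [21, Theorem 3] states that, for $X$ ranging over a compact set and $\psi$ continuous,
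$$\mathbb P\Big(\min_X\|\bar{\mathcal A}X\|+\psi(X)<x\Big)\le2\,\mathbb P\Big(\min_X\frac{\|X\|_F\|h\|-\langle Z,X\rangle}{\sqrt m}+\psi(X)\le x\Big),$$
where $h\sim\mathcal N(0,I_m)$ is independent of $Z$.

For $1\le k\le r$, call a nonincreasing $s\in[0,\infty)^{\hat r}$ **$k$-stable** if:

- $s_i=0$ for $i>k$;
- $s_i>s_{i+1}$ whenever $i<k$ and $\sigma_i>\sigma_{i+1}$;
- $g>0$, $0<\tau<\sigma_k$, and
$$\Psi(s):=\frac2\kappa\sum_{i\le k}\frac{s_i^2}{\sigma_i^2-\tau^2}<1 .$$

An **admissible set** is a finite union of compact sets, each consisting of $k$-stable points for some $k$. Fix an admissible set $\mathcal K$.

### A.2 A Lower Bound on the Loss

**Lemma 1.** *W.h.p., uniformly over matrices $W$ of rank at most $r$ and bounded norm, with singular values $s$,*
$$\|e\|\ge\rho-\sqrt{(1-g)(\rho^2-\Delta^2)}-o(1).$$
*If $g>0$, the main term is at least $\sqrt g\,\Delta=\sqrt{2\ell^*(s)}$, with equality only at $\rho^2=\Delta^2/g$.*

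*Proof.* We have $\rho^2-\Delta^2=2(\sum_i s_i\sigma_i-\langle M,W\rangle)\ge0$. Fix $t>0$. Von Neumann's trace inequality, (F3) and the bound $\lambda_i(t)\le\sigma_i+t^2/\sigma_i$ give
$$\langle M+tZ/\sqrt d,W\rangle\le\sum_i s_i(\sigma_i+t^2/\sigma_i)+o(1).$$
Equivalently,
$$\frac{\langle Z,W\rangle}{\sqrt d}\le t\sum_i\frac{s_i}{\sigma_i}+\frac{\rho^2-\Delta^2}{2t}+o(1).$$
Optimize over finer and finer finite grids of $t$. This yields, uniformly in $W$,
$$\langle Z,W-\bar M\rangle/\sqrt m\le\sqrt{(1-g)(\rho^2-\Delta^2)}+o(1).$$
Now apply (F4) with $X=W-\bar M$ and $\psi=\sqrt{(1-g)(\rho^2-\Delta^2)}-\rho$. The last claim is the Cauchy–Schwarz inequality $\sqrt g\,\Delta+\sqrt{1-g}\sqrt{\rho^2-\Delta^2}\le\rho$. ∎

### A.3 Stationary Points near the Prediction

Let $s\in\mathcal K$ have exactly $j$ positive entries, and let $S=\mathrm{diag}(s_1,\dots,s_j)$. A *frame* is a pair $F=(U,V)\in\mathrm{St}(d,j)^2$. It defines $W=USV^\top$ and
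$$\bar Y=W+\bar{\mathcal A}^*e/q,\qquad\text{with matrix part } Y=W+G/q .$$
Relative to the frame, $Y$ has a core block $\Lambda=U^\top YV$, a $(d-j)\times(d-j)$ outer block $N$, and two cross blocks. The cross blocks form a vector $\Xi/q$ of dimension $D=2j(d-j)$, where
$$\Xi=(P_U^\perp GV,\;P_V^\perp G^\top U).$$
The *defect* of $F$ is $\|\Xi\|_F$ plus the norm of the off-diagonal part of $\Lambda$.

With $g,\tau$ evaluated at $s$, call $F$ **$\zeta$-close** if $(\rho,q,\Lambda_{11},\dots,\Lambda_{jj})$ is entrywise within $\zeta$ of $(\sqrt\kappa\,\tau,\,g,\,\lambda_1(\tau),\dots,\lambda_j(\tau))$. Call it **$\zeta$-typical** if in addition $|\mathrm{sv}_l(N)-\lambda_{j+l}(\tau)|\le\zeta$ for $l\le\hat r-j$. Since $q=\langle\bar Y-W,R\rangle/\rho^2$, these properties depend only on $(F,\bar Y)$.

**Lemma 2.** *There is $\zeta_1>0$, depending on $\mathcal K$ but not on $s$, with the following property. For every $s\in\mathcal K$ and $\zeta>0$ there is $\delta_0>0$ such that, w.h.p., every $\zeta_1$-close frame with defect at most $\delta_0$ is $\zeta$-typical.*

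*Proof.* **Step 1: the law of $\bar Y$.** For a fixed frame, conditioning on $e$ gives
$$\bar Y\overset{d}=\bar M+(q-1)R+\frac{\rho}{\sqrt m}P_R^\perp Z,\tag{3}$$
where $P_R^\perp$ projects off $R$, and $q\sim\chi_m/\sqrt m$ is independent of $Z$. For $j=0$, the lemma follows from (3) and (F3). So assume $j\ge1$.

Let $p_\rho$ be the density of $\bar M+\rho Z/\sqrt m$. Under $p_\rho$, the representation (3) holds with $q\sim\mathcal N(1,1/m)$. Divide the two densities of $q$ and use Stirling's formula. For $q$ in a compact subset of $(0,\infty)$, the true density of $\bar Y$ is then at most
$$C\,e^{-m(q-1-\log q)}\,p_\rho(\bar Y).\tag{4}$$

**Step 2: the choice of $\zeta_1$.** Let $\mathsf S_\tau(x)=\int(x-x')^{-1}\mathrm{sc}_\tau(dx')$. For $\sigma_i>\tau$, we have $\mathsf S_\tau(\lambda_i)=1/\sigma_i$ and $\mathsf S_\tau'(\lambda_i)=-1/(\sigma_i^2-\tau^2)$. Hence, uniformly on $\mathcal K$,
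$$\frac2\kappa\sum_{i\le j}s_i\mathsf S_\tau(\lambda_i-us_i)=1-g+u\Psi+O(u^2).$$
Write $\tau'=\rho/\sqrt\kappa$. Since $\max_{\mathcal K}\Psi<1$, we can fix small $u,\zeta_1,c>0$ such that every $3\zeta_1$-close frame satisfies
$$\Lambda_{ii}-us_i\ge2\tau'+c,\qquad \frac2\kappa\sum_{i\le j}s_i\mathsf S_{\tau'}(\Lambda_{ii}-us_i)\le\frac1{1-u}-q-c.\tag{5}$$
We may also require $\rho,q\ge c$ and $\tau'\le\sigma_j-c$, as well as
$$|\Lambda_{ii}-\lambda_l(\tau')|\ge c\quad\text{whenever }\sigma_l\ne\sigma_i.\tag{6}$$

From now on, constants may depend on $s$. We choose small parameters $\omega,\iota,\delta,\delta_0$ in this order. The constants $C$ do not depend on them.

**Step 3: the claim for denoising.** Draw $\bar Y$ from $p_{\rho'}$. Let $\mathcal D_{\rho'}$ be the event that some frame has all the following properties:

- $|\rho-\rho'|\le d^{-2}$;
- its cross blocks vanish, and the off-diagonal part of $\Lambda$ has norm at most $2\omega$;
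- it is $3\zeta_1$-close but not $\zeta/4$-typical.

We claim that $\mathbb P(\mathcal D_{\rho'})\le e^{-c_1d}$ for all small $\omega$, with $c_1>0$ independent of $\omega$ and $\rho'$.

Below, $\approx$ denotes an error that can be made arbitrarily small, outside an event of exponentially small probability, by taking $\omega$ small. The matrix $Y$ is block diagonal in the frame, so its singular values are those of $\Lambda$ together with those of $N$. By (F3) and (6),
$$\Lambda_{ii}\approx\lambda_i(\tau'),\qquad \mathrm{sv}_l(N)\approx\lambda_{j+l}(\tau').$$
Apply (F3) to the inequality $\langle Y+xM,W\rangle\le\sum_is_i\,\mathrm{sv}_i(Y+xM)$, with a small fixed $x$ of each sign. Since $\langle Y,W\rangle\approx\sum_is_i\lambda_i(\tau')$, we get
$$\langle M,W\rangle\approx\sum_is_i(\sigma_i-\tau'^2/\sigma_i).$$
Therefore $\rho^2\approx\Delta^2+(1-g)\rho^2$, which means $\tau'\approx\tau$. Also $\langle\bar Y,\bar M\rangle\approx\|\bar M\|_F^2$, so
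$$q\rho^2=\langle\bar Y-W,\bar M-W\rangle\approx\Delta^2 ,$$
which means $q\approx g$. The frame is thus $\zeta/4$-typical, and the claim follows.

**Step 4: one bad frame forces a large weighted volume.** Consider pairs $\xi=(a,b)$ of $d\times j$ matrices with $U^\top a=V^\top b=0$. The map $\Pi\xi=aV^\top+Ub^\top$ is an isometry. On this $D$-dimensional space define
$$H=\Pi^*\mathcal A^*\mathcal A\Pi+B,\qquad B=\bigoplus_{i\le j}\left[\frac q{s_i}\begin{pmatrix}\Lambda_{ii}I&-N\\-N^\top&\Lambda_{ii}I\end{pmatrix}-qI\right].$$
Let $F_\xi$ consist of the polar factors of $U+aS^{-1}$ and $V+bS^{-1}$. Differentiating $\Xi$ at a frame of defect at most $\delta_0$ gives
$$\Xi(F_\xi)=-H\xi+O(\delta_0+\|\xi\|_F^2).\tag{7}$$

Let $dF$ be $\prod_is_i^{2(d-j)}$ times the Riemannian volume on the two Grassmannians, times Haar probability on the bases of the two subspaces. In graph coordinates $x$, the Grassmannian volume is $\det(I+x^\top x)^{-d/2}dx$. So in the coordinates $\xi$, the subspace part of $dF$ is at least $e^{-Cd\|\xi\|_F^2}d\xi$.

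Let $\mathcal V$ be the set of frames with the following properties:

- the frame is $2\zeta_1$-close but not $\zeta/2$-typical;
- $\|\Xi\|_F\le(1+\omega)\delta$, and the off-diagonal part of $\Lambda$ has norm at most $\omega$;
- $\|Y\|\le C$, and the symmetrized spectrum of $N$ is within $o(1)$ of $\mathrm{sc}_{\tau'}$.

In the last property, we take the constant and the deterministic $o(1)$ for which (F1) and (F2) make it automatic. Define
$$\mathcal I=\int_{\mathcal V}\det(H^2+\iota^2I)^{1/2}\,dF,$$
and let $v_\delta$ be the volume of a $D$-dimensional ball of radius $\delta$.

Suppose that (F1) and (F2) hold, and that a frame $F$ violates the lemma. The ellipsoid $\{\xi:\langle\xi,(H^2+\iota^2I)\xi\rangle\le\delta^2\}$ has volume $v_\delta\det(H^2+\iota^2I)^{-1/2}$, and $\|\xi\|_F\le\delta/\iota$ on it. By (7), for small $\delta$ and $\delta_0$, the corresponding frames $F_\xi$ lie in $\mathcal V$. They still do after their bases are rotated by at most $\delta_0$, and these rotations have a Haar measure independent of $d$.

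Over these frames, the eigenvalues of $H$ change by $O(\delta/\iota)$. So the logarithm of the weight changes by $O(d\delta/\iota^2)$. For small $\delta$ and large $d$, it follows that
$$\mathcal I\ge v_\delta\,e^{-\omega d}.\tag{8}$$

**Step 5: the expected weighted volume is small.** Fix $F$, and condition on $e$ and $\bar Y$. The part of $\bar{\mathcal A}$ orthogonal to $e$ on the left and to $R$ on the right is still Gaussian. Hence
$$\Pi^*\mathcal A^*\mathcal A\Pi\overset d=QX^\top XQ+\Xi\,\Xi^\top/\|e\|^2 .$$
Here $X$ is $(m-1)\times D$ with independent $\mathcal N(0,1/m)$ entries, and $Q^2=\Pi^*P_R^\perp\Pi$.

Absorb the bounded rank-one term into $B$. By (5), Lemma 4 applies with $w_0=(1-u)q$. It applies along every sequence of conditioning values, after passing to a convergent subsequence. So, uniformly on $\mathcal V$ and for small $\iota$,
$$\mathbb E\big[\det(H^2+\iota^2I)^{1/2}\,\big|\,\bar Y\big]\le q^D\,e^{m(q-1-\log q)+d\Gamma+\omega d},$$
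where
$$\Gamma=2\sum_{i\le j}\int\log\frac{\Lambda_{ii}-x}{s_i}\,\mathrm{sc}_{\tau'}(dx).$$
The factor $e^{m(q-1-\log q)}$ cancels against (4).

Next integrate out the cross blocks, and let $Y_0$ be the remaining part of $\bar Y$. Removing the cross blocks changes $q$ by $O(\delta)$, to some $q_0$, and changes $\log p_\rho$ by $O(\delta d)$. The cross blocks lie in a ball of radius $(1+\omega)\delta/(q_0-C\delta)$. The volume of this ball cancels $q^D$, and we obtain
$$\mathbb E\,\mathcal I\le v_\delta\,e^{C\omega d}\iint e^{d\Gamma}\,p_\rho(Y_0)\,dY_0\,dF.\tag{9}$$
The integral is over the pairs $(F,Y_0)$ that arise from $\mathcal V$.

We compare (9) with Step 3. Consider the map that assembles a matrix from two subspaces and two diagonal blocks $\Lambda,N$. Tilting the subspaces by $(x,x')$ creates the cross blocks $x\Lambda-Nx'$ and $\Lambda x'^\top-x^\top N$. So with respect to $dF\,dY_0$, the Jacobian of this map is
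$$J(\Lambda,N)=\prod_{i\le j}\ \prod_{l\le d-j}\frac{|\mathrm{sv}_i(\Lambda)^2-\mathrm{sv}_l(N)^2|}{s_i^2}.$$
Almost every matrix comes from at most $\binom dj$ pairs of subspaces.

A few factors of $J$ may be tiny, so we average over a dilation. The function $(\lambda,x)\mapsto\omega^{-1}\int_0^\omega\log|(1+h)\lambda-x|\,dh$ is continuous for $\lambda>0$. Jensen's inequality, the spectral condition on $N$ and (5) therefore give
$$\frac1\omega\int_0^\omega J((1+h)\Lambda,N)\,dh\ge e^{d\Gamma-C\omega d}.$$
Insert this into (9), and take $(1+h)\Lambda$ as the new variable. This changes $\log p_\rho$ by $O(\omega d)$ and the statistics of the frame by $O(\omega)$.

Finally, split the range of $\rho$ into $O(d^2)$ intervals of length $d^{-2}$. On an interval with right endpoint $\rho'$, we have $p_\rho\le(\rho'/\rho)^{d^2+1}p_{\rho'}\le Cp_{\rho'}$. The area formula now yields
$$\mathbb E\,\mathcal I\le v_\delta\,e^{C\omega d}\max_{\rho'}\mathbb P(\mathcal D_{\rho'})\le v_\delta\,e^{(C\omega-c_1)d}.$$
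For small $\omega$, Markov's inequality shows that (8) has vanishing probability. ∎

### A.4 A Gap above the Predicted Loss

We first reduce to countably many events. The defect and the statistics of a close frame are Lipschitz in $s$. So the conclusion of Lemma 2 at $s$ extends to nearby points with the same $j$, with $(\zeta_1/2,\delta_0/2,2\zeta)$ in place of $(\zeta_1,\delta_0,\zeta)$. For each rational $\zeta$, countably many such neighborhoods cover $\mathcal K$.

Together with (F1) and Lemma 1, this gives a countable list of high-probability events. Call a deterministic sequence of instances with $d\to\infty$ **regular** if it eventually lies in each of them. If a claim fails with probability not tending to zero, a diagonal argument gives a regular sequence on which it fails. So it suffices to prove our claims along regular sequences.

A **state** is a tuple $(s,\mu,\rho,\ell)$, with $s\in[0,\infty)^{\hat r}$ nonincreasing, for which the following holds. Along some regular sequence there are $U,V\in\mathrm{St}(d,\hat r)$ such that, for $W=U\mathrm{diag}(s)V^\top$, the values $\rho(W)$ and $\ell(W)$ converge to $\rho$ and $\ell$, and
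$$\|G-U\mathrm{diag}(\mu)V^\top-P_U^\perp GP_V^\perp\|\to0,\tag{10}$$
$$\mu_l\le\mu_i+2C_0^2s_i\quad(l>i),\qquad \limsup\|P_U^\perp GP_V^\perp\|\le\mu_i+2C_0^2s_i\quad(i\le\hat r).\tag{11}$$
By diagonalization and (F1), the states with $s$ in a compact set form a compact set. The *excess* of a state is $\ell-\ell^*(s)$.

**Proposition 1.** *There is $\zeta_0>0$ with the following property. For every $\zeta>0$, there is a neighborhood of $\mathcal K$ such that every state with $s$ in this neighborhood and excess at most $2\zeta_0$ satisfies*
$$|\ell-\ell^*(s)|\le\zeta,\qquad|\rho^2-\nu^2-\mathcal E(s)|\le\zeta,\qquad\max_{i\le\hat r}|\mu_i-f_i(s)|\le\zeta.\tag{12}$$

*Proof.* Consider first the states with $s\in\mathcal K$. Call such a state *exact* if (12) holds with $\zeta=0$.

Let $j$ be the number of positive entries of $s$. By (10), the first $j$ columns of $U,V$ form frames whose defect tends to zero, and $\Lambda_{ii}=s_i+\mu_i/q+o(1)$. Suppose these frames are eventually $\zeta_1/2$-close. Then they are $o(1)$-typical by Lemma 2. By (10) and (11), $\mu_{j+1},\dots,\mu_{\hat r}$ are the limits of the top singular values of $qN$. So the state is exact. Since the predictions are continuous in $s$, the exact states form an open subset of the states over $\mathcal K$.

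By Lemma 1, the excess is nonnegative. Suppose it is zero. Then Lemma 1 gives $\rho^2=\Delta^2/g$, and hence $q=g$. For $i\le j$ and small $h$ of either sign, apply Lemma 1 to $W+hu_iv_i^\top$. The positive entries of $s$ tie only where those of $\sigma$ do, and $\ell^*$ is symmetric in such coordinates. We therefore get
$$\ell^*(s)-h\mu_i+\tfrac12C_0^2h^2\ge\ell^*(s)-hf_i(s)-O(h^2).$$
So $\mu_i=f_i(s)$ for $i\le j$. The frames are then $o(1)$-close, and the state is exact by the previous paragraph.

The non-exact states over $\mathcal K$ thus form a compact set on which the excess is positive. Choose $\zeta_0$ so that the excess is at least $3\zeta_0$ there. If the proposition failed for some $\zeta$, a limit of counterexamples would be a non-exact state over $\mathcal K$ with excess at most $2\zeta_0$. This is a contradiction. ∎

## B Deferred Proofs for the Learning Dynamics

### B.1 One Round of Training

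Fix $\epsilon$, $\eta$, $n_{\max}$, a regular sequence, and a run of Algorithm 1 on each instance. Pass to a subsequence along which the cores, $U^\top GV$, $\rho$ and $\ell$ converge in every round up to $n_{\max}+1$. From now on, these symbols and $s(n)$ denote the limits. It suffices to prove the theorems for these limits, with $\gamma/2$ in place of $\gamma$.

Put
$$\phi(s)=\int_1^s\frac{dx}{Kx^{2-2/K}},\qquad T=-\phi(\epsilon^K).$$
Since $K\ge2$, we have $T\to\infty$ as $\epsilon\to0$. We call $n\eta$ the *time*.

**Lemma 3.** *Fix $\epsilon$, $\bar s$ and $T'$, and let $\eta$ be small. Suppose that $n\eta\le T'$ and that $s_1\le\bar s$ up to round $n$. Then round $n$ defines a state $(s,\mu,\rho,\ell)$, and the loss in round $n+1$ is at most $\ell+C\eta$. Moreover, the numbers $\phi(s_i(n+1))$ are the decreasing rearrangement of*
$$\phi(s_i)+\eta\,(\mu_i+o_\eta(1)),\tag{13}$$
*where $o_\eta(1)\to0$ uniformly as $\eta\to0$.*

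*Proof.* By induction and (13), $\phi(s_i)\ge-T-CT'$. So the $s_i$ are bounded away from zero.

Rotate $U,V$ so that the limiting core product $\bar C=C_K\cdots C_1$ equals $\mathrm{diag}(s)$, and put $\Phi=\lim U^\top GV$. Stationarity under moving one column out of the column span shows that the cross blocks of $G$ tend to zero. Stationarity under rotations within the span gives $s_i\Phi_{li}=s_l\Phi_{il}$ and $s_i\Phi_{il}=s_l\Phi_{li}$. So $\Phi$ is symmetric and commutes with $\mathrm{diag}(s)$. We may therefore choose the bases so that $\Phi=\mathrm{diag}(\mu)$, with $\mu$ nonincreasing within ties of $s$. This gives (10).

Now rotate $u_i$ toward $a$ and $v_i$ toward $b$ by a common angle. Here either $(a,b)=(u_l,v_l)$ and $s'=s_l<s_i$, or $a,b$ are unit vectors outside the spans and $s'=0$. The first two derivatives of $W$ are
$$(s_i-s')(av_i^\top+u_ib^\top)\qquad\text{and}\qquad2(s_i-s')(ab^\top-u_iv_i^\top).$$
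Second-order stationarity gives
$$4C_0^2(s_i-s')^2+2(s_i-s')(\mu_i-a^\top Gb)\ge-o(1),$$
which proves (11).

For the core step, write $C_{l':l}=C_{l'}\cdots C_l$. The new product is
$$\bar C+\eta\sum_lC_{K:l+1}C_{K:l+1}^\top\,\Phi\,C_{l-1:1}^\top C_{l-1:1}+O(\eta^2).$$
The imbalances $C_{l+1}^\top C_{l+1}-C_lC_l^\top$ start at zero, and their first-order increments cancel. So they are $O(\eta T')$ while the layers have norm at most $2\bar s^{1/K}$. Balanced layers satisfy
$$C_{K:l+1}C_{K:l+1}^\top=(\bar C\bar C^\top)^{1-l/K},\quad C_{l-1:1}^\top C_{l-1:1}=(\bar C^\top\bar C)^{(l-1)/K},\quad\|C_l\|=\|\bar C\|^{1/K}.$$
By compactness, these identities hold here up to $o_\eta(1)$, which also maintains the norm bound. The new product is thus $\mathrm{diag}(s_i+\eta Ks_i^{2-2/K}\mu_i)+o(\eta)$, and Weyl's inequality gives (13). The core step changes the loss by $O(\eta)$, and in the limit step 1 does not increase it. ∎

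We use Lemma 3 together with Proposition 1, taking $\zeta\le\zeta_0$. Our sets $\mathcal K$ contain $0$, and round $0$ has excess $O(\epsilon^K)$. If round $n$ satisfies (12), then round $n+1$ has excess at most $\zeta_0+C\eta\le2\zeta_0$. By induction we obtain the following principle.

> **Tracking.** As long as $s(n)$ stays in the neighborhood of $\mathcal K$ given by Proposition 1, (12) holds. In particular, each $\phi(s_i)$ moves at rate $f_i(s)$, up to an error of $2\zeta$.

### B.2 Proof of Theorem 1

There is one stage for each distinct singular value. Consider the stage with $\sigma_{k'}>\sigma_{k'+1}=\dots=\sigma_k>\sigma_{k+1}$, where $k'=0$ in the first stage. For $l\le r$, put
$$h_l(t)=\sum_{i\le l}\Big(2+\frac{3t}{\sigma_i^2}\Big)+\frac{\nu^2+\sum_{i>l}\sigma_i^2}{t}.$$
This function is convex, and (2) reads $t\,h_k(t)=\kappa t$.

**A stable box.** For the computations in this stage, use units in which $\sigma_k=1$. For $0<\theta\le1/3$, let $\mathcal B$ be the box
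$$\sigma_i\le s_i\le\sigma_i+\theta/\sigma_i\ \ (i\le k'),\qquad0\le s_i\le1+\theta\ \ (k'<i\le k),\qquad s_i=0\ \ (i>k).$$
Maximize each term separately and use $2+3\theta\le1/\theta$. This gives, on $\mathcal B$,
$$\Delta^2/\theta+2\sum_i s_i/\sigma_i\le h_{k'}(\theta),\qquad\text{and also}\qquad h_k(\theta)\le h_{k'}(\theta).$$
So if $h_{k'}(\theta)<\kappa$, then $g>0$ and $\tau^2<\theta$ on $\mathcal B$. We now choose $\theta$ so that $h_{k'}(\theta)<\kappa$ and $\Psi<1$ on $\mathcal B$.

*Case $\kappa>3.6r_\nu$.* Take $\theta=1/3.6$. Then $h_{k'}(\theta)\le r_\nu/\theta<\kappa$. Since $\sigma_i\ge1$ for $i\le k$, the inequality $\Psi<1$ follows from
$$\frac2\kappa\sum_i(s_i/\sigma_i)^2+\tau^2<1 .$$
The left side is convex in $s$, so we may assume that $s_i\in\{0,1+\theta\}$ for $k'<i\le k$. Write the number of nonzero coordinates as $p\,r_\nu$, with $p\in[0,1]$. The left side is then at most
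$$2p\theta(1+\theta)^2+\frac{1-p+p\theta^2}{3.6-2p(1+\theta)}\le0.91p+\frac{1-0.92p}{3.6-2.56p}.$$
This is less than one exactly when $2.6-4.916p+2.3296p^2>0$. That polynomial decreases on $[0,1]$ and equals $0.0136$ at $p=1$.

*Case of distinct singular values.* Here $k'=k-1$. Put $\alpha=3.1$ and $p=k/(r_\nu+1)\in(0,1)$. By the intermediate value theorem, some $\theta\in(0,1/\alpha)$ satisfies
$$p(2+3\theta)+\frac{1-p}\theta=\alpha,\qquad\text{that is,}\qquad p=\frac{1-\alpha\theta}{(1-3\theta)(1+\theta)}.$$
Then $h_{k-1}(\theta)\le\alpha(r_\nu+1)<\kappa$, and on $\mathcal B$,
$$\Psi\le\frac{2p(1+\theta)^2}{\alpha(1-\theta)}=\frac{2(1-\alpha\theta)(1+\theta)}{\alpha(1-\theta)(1-3\theta)}.$$
This is less than one exactly when $5\alpha\theta^2-2(\alpha+1)\theta+\alpha-2>0$. That inequality holds for all $\theta$, because $(\alpha+1)^2=16.81<17.05=5\alpha(\alpha-2)$.

**Equilibria.** A common zero of $f_1,\dots,f_k$ in $\mathcal B$ has $s_i=\sigma_i+\tau^2/\sigma_i$, where $\tau^2<\theta$ solves (2). Since $h_k(\theta)<\kappa$, the number $\theta$ lies strictly between the two roots of (2). So there is exactly one such zero, $s^{(k)}$, and it has $\tau^2=t_k$.

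Likewise, if $k'>0$, then $h_{k'}(\theta)<\kappa$ gives $0<t_{k'}<\theta$. Put $s^{(0)}=0$. In all cases, the previous equilibrium $s^{(k')}$ satisfies the inequalities defining $\mathcal B$ strictly, apart from $s_i\ge0$.

**Invariance.** Consider the velocity $(Ks_i^{2-2/K}f_i)_{i\le k}$. It points strictly inward on the upper faces of $\mathcal B$, because $\tau^2<\theta$. It also does so on the faces $s_i=\sigma_i$ with $i\le k'$, wherever $\tau>0$.

If $s_i=s_l$ and $\sigma_i>\sigma_l$ with $l\le k$, then $f_i-f_l=g(\lambda_i-\lambda_l)\ge c>0$. We may therefore add the constraints $s_i-s_l\ge\gamma_0$ for these pairs. For small $\gamma_0>0$, the velocity points strictly inward on the new faces, and $s^{(k')}$ and $s^{(k)}$ satisfy the new constraints strictly. We keep the name $\mathcal B$ for this polytope. It is invariant under permutations of coordinates with equal $\sigma_i$.

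The value $\tau=0$ occurs only at $s^{(r)}$ when $\nu=0$. In that case, remove a small open ball around $s^{(r)}$. We will stop on entering a larger ball. The nonincreasing points of the remaining sets, over all stages, form an admissible set $\mathcal K$.

For small $\zeta$ and $\eta$, tracking keeps $(s_1,\dots,s_k)$ in $\mathcal B$ as long as the tail $s_{k+1},\dots,s_{\hat r}$ is small enough. The faces $s_i=0$ are never reached, by (13).

**Progress, and control of the tail.** We show by induction that each stage starts by time $CT$, with $(s_1,\dots,s_k)$ in $\mathcal B$ and $\phi(s_{k'+1})\le-cT$. This holds for the first stage. The constants may change between stages, but they do not depend on $\epsilon$. If $k=\hat r$, statements about the tail are vacuous.

On $\mathcal B$, the difference $\lambda_k-\lambda_{k+1}$ is bounded below. So there is a fixed $a\in(0,1/4)$ such that, whenever $k'<i\le k$ and $s_i\le2a$,
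$$f_i\ge c\qquad\text{and}\qquad f_i\ge\max_{l>k}f_l+c.$$
While $s_k\le a$, tracking shows that $\phi(s_k)$ and $\phi(s_k)-\phi(s_{k+1})$ both increase at rate at least $c/2$. All rates are bounded by $C$. This phase therefore lasts time $O(T)$. After time $x$ in it,
$$\phi(s_{k+1})\le\min\{-cT+Cx,\ \phi(2a)-cx/2\}\le-c'T$$
for small $\epsilon$.

Afterward $s_k$ stays above $a$, because $f_i\ge c$ whenever $i\le k$ and $s_i\le1/2$. Fix a small ball around $s^{(k)}$. Outside it, for small $\zeta$ and $\eta$, the value of $\ell^*$ at $(s_1,\dots,s_k,0,\dots,0)$ decreases at rate
$$\sum_{i\le k}Ks_i^{2-2/K}f_i^2-O(\zeta)\ge c''>0 .$$
So the ball is reached after a further time that does not depend on $\epsilon$. Call that round $n_k$. Until then, $\phi(s_{k+1})\le-c'T/2$. This justifies tracking throughout the stage, and it gives the induction hypothesis for the next stage.

The parameters are chosen in this order: the polytopes, $a$ and the balls, $\zeta$, $\epsilon$, and $\eta$. The total time is $O(T)$. Part 1 of the theorem follows from (12) and (13). Part 2 follows from $\mathcal E(s^{(k)})=\kappa t_k-\nu^2$. ∎

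### B.3 Proof of Theorem 2

Use units in which $\sigma=1$. If $\kappa\le r_\nu$, then $E_*=r$, and round $0$ suffices. Otherwise, $t_*<1$ is the largest root of
$$P(t)=rt^2+(\kappa-2r)t-\nu^2 .$$

**A stable segment.** Take $s_1=\dots=s_r=x$ with $0\le x<1-t_*$. Then
$$\kappa g=\kappa-2rx=P'(1-x)>0,\qquad \tau^2=\frac{r(1-x)^2+\nu^2}{\kappa-2rx}.$$
The inequality $P(1-x)>0$ is equivalent to $\tau^2<1-x$. Consequently $\Psi\le2rx/\kappa<1$, and the point is $r$-stable. Moreover, $\mathcal E<\kappa(1-x)-\nu^2$, and this bound tends to $E_*$ as $x\uparrow1-t_*$.

Fix $x_1<x_2<1-t_*$ close to $1-t_*$. Let $\mathcal K$ be a thin closed tube around the segment $0\le x\le x_2$, taken among the nonnegative nonincreasing vectors supported on the first $r$ coordinates. Let $n_*$ be the first round with $s_1\ge x_1$.

On $\mathcal K$, we have $f_i\ge c$ for $i\le r$, and the tail is controlled exactly as in B.2. It remains to keep the trajectory in the tube. Since $1/\phi'$ is bounded there, it suffices to keep the spread $\phi(s_1)-\phi(s_r)$ small.

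**While $s_1\le a$.** By (10) and (11), $\mu_i=\mathrm{sv}_i(G)+O(s_1)+o(1)$. By (F1), $\|G-\mathcal A^*y\|=O(s_1)$. By Lemma 2 at $s=0$, the top $r$ singular values of $\mathcal A^*y$ have a common limit. Hence $\mu_1,\dots,\mu_r$ differ by $O(s_1)$. Since $\phi(s_1)$ increases at a rate bounded below, the spread accumulated in this phase is at most
$$C\int_0^{2a}x\,\phi'(x)\,dx+o_\eta(1)=O(a^{2/K})+o_\eta(1).$$

**Afterward.** Round $n_*$ is reached within a further time $C(a)$. Since $f_i-f_l=-g(s_i-s_l)$ for $i,l\le r$, the spread grows at rate at most $4\zeta$.

Choosing $a$, then $\zeta$, then $\epsilon$, and then $\eta$ makes the spread as small as required. ∎

### B.4 Proof of Theorem 3

Take $\sigma=1$, and rescale the observations to $y_l=\langle Z_l,M\rangle+\nu w_l$, with standard Gaussian $Z_l$ and $w_l$. Let $\mathsf m(n)$ be the minimum mean squared error given $n$ observations. Let $I(n)$ be the mutual information between $M$ and those observations together with their sensing matrices.

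The function $\mathsf m$ is nonincreasing and at most $r$. By Theorem 2 and the remarks in Section 3.2,
$$\limsup_d\,\mathsf m(\lfloor\kappa d\rfloor)\le E_*(\kappa)\qquad\text{for every }\kappa>0.\tag{14}$$

**An upper bound on the information.** The chain rule, the Gaussian maximum-entropy bound and Jensen's inequality give
$$I(n)\le\sum_{l<n}\tfrac12\log\big(1+\mathsf m(l)/\nu^2\big).\tag{15}$$
For $\kappa\ge r_\nu$, we have
$$\int_0^\kappa\tfrac12\log\Big(1+\frac{E_*(x)}{\nu^2}\Big)dx=\frac\kappa2\log\Big(1+\frac{E_*}{\nu^2}\Big)-r(1-t_*+\log t_*).\tag{16}$$
Indeed, both sides agree at $\kappa=r_\nu$. Their derivatives agree because $\kappa t_*=\nu^2+E_*$ and $dE_*=2r(1-t_*)\,dt_*$. As $\kappa\to\infty$, we have $t_*\sim\nu^2/\kappa$, so (16) equals $-r\log t_*+o_\kappa(1)$.

**A lower bound on the information.** Fix a matrix $X$ of rank at most $r$. Let $P_1,P_2$ be rank-$r$ projections whose ranges contain its column space and row space. Put $x=\|P_1^\perp U_*\|_F^2$ and $x'=\|P_2^\perp V_*\|_F^2$.

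Suppose $\|M-X\|_F^2\le E$. Then $x,x'\le E$, and $x+x'-xx'\le\|M-P_1MP_2\|_F^2\le E$. So $x+x'\le E+E^2$, and the AM–GM inequality gives
$$\det(U_*^\top P_1^\perp U_*)\det(V_*^\top P_2^\perp V_*)\le\Big(\frac{E+E^2}{2r}\Big)^{2r}.$$
Each determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{d-r-i+1}2,\frac r2)$ variables, $i\le r$. Its moment of order $-(d/2-r)$ is therefore polynomial in $d$. By Markov's inequality,
$$\mathbb P(\|M-X\|_F^2\le E)\le\Big(\frac{E+E^2}{2r}\Big)^{rd}e^{o(d)}.$$

For every $E>E_*$, Theorem 2 with held-out selection among the rank-$r$ truncations gives an estimator of rank at most $r$ whose squared error is at most $E$ w.h.p. Apply data processing to the indicator of this event, as in Fano's inequality. This gives
$$\liminf_d\frac{I(\lfloor\kappa d\rfloor)}d\ge r\log\frac{2r}{E_*+E_*^2}=-r\log t_*+o_\kappa(1).\tag{17}$$

**Conclusion.** Suppose that $\mathsf m(m)\le E_*(\kappa_0)-c$ along a subsequence with $m/d\to\kappa_0$. Since $\mathsf m$ is monotone and $E_*$ is continuous, a deficit of $c/2$ persists on an interval to the right of $\kappa_0$. By (14), (15) and Fatou's lemma, $\limsup I(\lfloor\kappa d\rfloor)/d$ along this subsequence is smaller than (16) by a fixed positive amount, for all large $\kappa$. This contradicts (17). ∎

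### B.5 Proof of Corollary 1

Let $\mathcal T$ be the projection onto the tangent space of the rank-$r$ matrices at $M$. On this fixed space, $\mathcal A$ is an $m\times r(2d-r)$ Gaussian matrix. Since $\kappa>2r$, the eigenvalues of $\mathcal T\mathcal A^*\mathcal A\mathcal T$ on it lie in $[c,4]$ w.h.p.

Let $W$ have rank $r$, with $\rho=\|W-M\|_F$ small. The next iterate is $W^+=\mathcal P_r(M+X)$, where $X=(I-\frac14\mathcal A^*\mathcal A)(W-M)$. By (F1), $\|X\|\le C\rho$. First-order perturbation of the truncated SVD gives
$$\mathcal P_r(M+X)=M+\mathcal TX+O(\rho^2),\qquad W-M=\mathcal T(W-M)+O(\rho^2).$$
The remainders have bounded rank, so the bounds also hold in Frobenius norm. Hence $\|W^+-M\|_F\le(1-c/4)\rho+C\rho^2$. This is a contraction when $\gamma$ is small. ∎

## C Auxiliary Results

**Lemma 4.** *Let $D/m\to\beta>0$, and let $X$ be $(m-1)\times D$ with independent $\mathcal N(0,1/m)$ entries. Let $Q$ be deterministic, with $0\preceq Q\preceq I$ and $\mathrm{rank}(I-Q)\le1$. Let $B$ be deterministic and symmetric, with bounded norm and limiting spectral law $\pi$. Suppose that $0<w_0\le q$, that $w_0+\min\mathrm{supp}\,\pi>0$, and that*
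$$\beta\int\frac{\pi(db)}{b+w_0}\le\frac1{w_0}-1-c$$
*for some $c>0$. Then $H=B+QX^\top XQ$ satisfies, for every $\iota>0$,*
$$\limsup\frac1m\log\mathbb E\det(H^2+\iota^2I)^{1/2}\le\beta\int\log(b+q)\,\pi(db)+q-1-\log q+\frac{\beta\iota^2}{2c^2w_0^4}.$$

*Proof.* Let $\chi(x)=\frac12\log(x^2+\iota^2)$. The gradient of $\mathrm{tr}\,\chi(H)$ with respect to $X$ has squared norm at most
$$4\,\mathrm{tr}\big(\chi'(H)^2(H-B)\big)\le C_\iota D .$$
Gaussian concentration therefore gives $\log\mathbb Ee^{\mathrm{tr}\chi(H)}\le\mathbb E\,\mathrm{tr}\,\chi(H)+O(1)$.

Finite-rank changes do not affect limiting spectra. So by [22], $H$ has a compactly supported limiting law $\pi'$. Put $\mathsf s(z)=\int(x+z)^{-1}\pi'(dx)$ and $\mathsf s_0(w)=\int(b+w)^{-1}\pi(db)$. For large $z$, the Marchenko–Pastur equation states that
$$\mathsf s(z)=\mathsf s_0\Big(z+\frac1{1+\beta\,\mathsf s(z)}\Big).$$
The second moments are bounded, so $\frac1m\mathbb E\,\mathrm{tr}\,\chi(H)\to\beta\int\chi\,d\pi'$.

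On $[w_0,\infty)$ define $z(w)=w-(1+\beta\,\mathsf s_0(w))^{-1}$. This function is convex, because a harmonic sum of positive affine functions is concave. It tends to infinity, and $z(w_0)\le-cw_0^2$. So it has an increasing analytic inverse branch $w(z)$ on $(z(w_0),\infty)$.

The function $\mathsf s_0(w(z))$ continues $\mathsf s$ analytically to this interval. A Stieltjes transform cannot be continued through an endpoint of the support, so $\mathrm{supp}\,\pi'\subset[cw_0^2,\infty)$. In particular,
$$\int\chi\,d\pi'\le\int\log x\,\pi'(dx)+\frac{\iota^2}{2c^2w_0^4}.$$

With $h=w(z)-z$, we have
$$\beta\int\log(x+z)\,\pi'(dx)=\beta\int\log(b+w(z))\,\pi(db)+h-1-\log h .$$
Indeed, both sides have derivative $\beta\,\mathsf s(z)$, and their difference vanishes at infinity. At $z=0$, the right side equals $\Theta(w(0))$, where
$$\Theta(w)=\beta\int\log(b+w)\,\pi(db)+w-1-\log w .$$
The derivative $\Theta'(w)$ has the same sign as $z(w)$. So $w(0)$ minimizes $\Theta$ on $[w_0,\infty)$, and $\Theta(w(0))\le\Theta(q)$. ∎
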